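# A Short Proof of the Performance Bound for Sensor-Based Robot Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our goal is to give a short, self-contained proof of the bound of Majumdar, Mei, and Pacelli on the reward that a robot can achieve with a given sensor. We first *pad* the payoff of a policy so that every fixed observation earns the same expected reward. The expected padded payoff is then a feasible point of the optimization problem that defines the bound, as integrating a single pointwise inequality shows. The multi-step bound follows by freezing the first observation. The argument covers every $f$-divergence and arbitrary state, observation, and action spaces. It uses only supporting lines of convex functions and Fubini's theorem.

## I. Introduction

How well can a robot perform a task with a given sensor, if it may use any control policy at all? Majumdar, Mei, and Pacelli [1] answer this question with an upper bound computed from *open-loop* quantities alone. At each time-step, their algorithm takes the best reward available without the current observation and increases it by an amount determined by the sensor's informativity. Their main theorem [1, Theorem 2] states that no feedback policy can beat the result.

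The proof in [1] compares the robot with a blind copy whose current observation is drawn from a state-independent distribution $q$. The blind copy's reward depends on both the policy and $q$, and most of the proof is spent removing this dependence. It shows by directional differentiation that an inverse divergence is monotone, moves suprema over policies through this inverse and through nested expectations, and then moves an infimum over $q$ through the inverse.

We remove the dependence at the start. Consider a robot that drives forward when its sensor reports a clear path and takes a safe detour otherwise. If driving forward blindly is the worse choice, we refund just enough of the cost of a collision to make the two choices equally good. The refund can only help the real robot, and the blind copy now earns the same reward for every $q$.

**Statement of contributions.** We prove the single-step and multi-step bounds of [1] at full strength. The proof has two parts: (i) a Fano-type inequality obtained by padding (Proposition 1), and (ii) an induction on the horizon for one fixed policy (Theorem 2). It assumes no result from information theory and uses no property of the inverse divergence beyond its definition. The bounds are those of [1]; our contribution is the proof.

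### A. Related Work

**Performance bounds for sensor-based control.** The bound appeared for the Kullback–Leibler (KL) divergence in [2] and for general $f$-divergences in [1]. We keep their plan of applying a Fano-type inequality once per time-step. Pacelli and Theodorou [3] obtain a different bound from the Gibbs variational principle, and they also freeze observations in order to make actions deterministic. Their result concerns the KL divergence and an information budget that holds for all feedback policies.

**Fano's inequality and its extensions.** For zero-one losses, the single-step bound is due to Chen, Guntuboyina, and Zhang [4, Theorem 3.2]. Their proof combines data processing with monotonicity and continuity of the Bernoulli divergence. Gerchinovitz, Ménard, and Stoltz [5] give the reduction to Bernoulli distributions for $[0,1]$-valued variables, and Bongole, Oechtering, and Skoglund [6] give a short interactive version. In these reductions, the reference Bernoulli parameter varies with $q$. In ours it is constant.

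**Padding and supporting lines.** Both of our devices have precedents. The padding is the one Matthews [7, Eq. (37)] uses to relax an equality constraint in a linear program for non-signalling codes. In statistical terms, it produces a test with Neyman structure [8, Ch. 4]. Bounding an $f$-divergence by lines below $f$ is the standard variational method [9], and Bruno, Vandenbroucque, and Esposito [10, Appendix B] use two-valued functions in it to recover binary data processing. We are not aware of an earlier proof of the bounds of [1] by padding.

## II. Problem Formulation

### A. Notation

We write $x_{i:j}=(x_i,\dots,x_j)$, which is empty if $j<i$. The state, observation, and action spaces $\mathcal S,\mathcal O,\mathcal A$ are arbitrary measurable spaces. Rewards and policies are measurable, and conditional distributions are Markov kernels.

### B. Problem Statement

The initial state is $s_0\sim p_0$. At each time $t=0,\dots,T-1$, the robot observes $o_t\sim\sigma_t(\cdot|s_t)$, takes the action $a_t=\pi_t(o_{0:t})$, and earns $r_t(s_t,a_t)$. The next state is drawn from $p_{t+1}(\cdot|s_t,a_t)$.

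**Assumption 1** (Bounded rewards). Each $r_t$ takes values in $[0,1]$.

**Goal:** We seek an upper bound on

$$
R^\star_{0\to T}:=\sup_{\pi_{0:T-1}}\ \mathbb E\Bigg[\sum_{t=0}^{T-1}r_t\big(s_t,\pi_t(o_{0:t})\big)\Bigg].
$$

## III. Background

### A. $f$-Divergence and $f$-Informativity

Fix a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. For $x,y\ge0$, put $\phi(x,y):=yf(x/y)$. On the axes we use the standard conventions [4, 5]:

$$
f(0):=\lim_{u\downarrow0}f(u),\qquad \phi(x,0):=x\lim_{u\to\infty}\frac{f(u)}{u},\qquad 0\cdot\infty:=0.
$$

For distributions $P,Q$ and $\nu=P+Q$, the *$f$-divergence* is

$$
\mathbb D_f(P\|Q):=\int\phi\Big(\frac{dP}{d\nu},\frac{dQ}{d\nu}\Big)\,d\nu .
$$

This equals $\mathbb E_Q[f(dP/dQ)]$ when $P\ll Q$. The *$f$-informativity* [11] of a sensor $\sigma$ under a state distribution $\mu$ is

$$
\mathbb I_f(\mu,\sigma):=\inf_q\ \mathbb E_{s\sim\mu}\,\mathbb D_f\big(\sigma(\cdot|s)\,\|\,q\big),
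$$

where $q$ ranges over distributions on $\mathcal O$. This quantity is written $\mathbb I_f(o;s)$ in [1].

Let $\mathcal L$ be the set of linear forms $\ell(x,y)=\alpha x+\beta y$ such that $\alpha u+\beta\le f(u)$ for all $u>0$. A convex function is the supremum of the lines below it, so

$$
\phi(x,y)=\sup_{\ell\in\mathcal L}\ell(x,y)\qquad\text{for all }x,y\ge0. \tag{1}
$$

Appendix A checks this, including on the axes. Integrating the form given by a supporting line at $u=1$ shows that $\mathbb D_f$ is well defined and nonnegative.

### B. Inverting Bounds on the $f$-Divergence

The divergence between Bernoulli distributions with means $p$ and $b$ is

$$
\mathbb D_{f,\mathcal B}(p\|b):=\phi(p,b)+\phi(1-p,1-b).
$$

For $b\in[0,1]$ and $c\in[0,\infty]$, the *$f$-inverse* is

$$
\mathbb D_f^{-1}(b\,|\,c):=\sup\{p\in[0,1]:\ \mathbb D_{f,\mathcal B}(p\|b)\le c\}. \tag{2}
$$

The point $p=b$ is feasible, so the $f$-inverse lies in $[0,1]$.

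## IV. Performance Bound for Single-Step Problems

We state the key inequality for a general payoff $g(s,o)$, so that it also applies in Section V.

**Proposition 1** (Fano's inequality for payoffs). *Let $g:\mathcal S\times\mathcal O\to[0,1]$ be measurable, let $b\in[0,1]$, and let $c\ge\mathbb I_f(\mu,\sigma)$. Suppose that*

$$
m(o):=\mathbb E_{s\sim\mu}[g(s,o)]\le b\qquad\text{for every } o\in\mathcal O.
$$

*Then*

$$
\mathbb E_{s\sim\mu}\,\mathbb E_{o\sim\sigma(\cdot|s)}[g(s,o)]\le\mathbb D_f^{-1}(b\,|\,c).
$$

*Proof.* Define the padded payoff

$$
h(s,o):=g(s,o)+\frac{b-m(o)}{1-m(o)}\,\big(1-g(s,o)\big), \tag{3}
$$

with $0/0:=0$. The fraction lies in $[0,1]$, so $g\le h\le1$. Moreover, $\mathbb E_{s\sim\mu}[h(s,o)]=b$ for every $o$. Since $h\ge g$, it suffices to show that $p:=\mathbb E_{s\sim\mu}\mathbb E_{o\sim\sigma(\cdot|s)}[h(s,o)]$ is feasible in (2).

Take any distribution $q$ on $\mathcal O$ and any $\ell_1,\ell_0\in\mathcal L$. By (1),

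$$
\phi\ \ge\ h(s,o)\,\ell_1+\big(1-h(s,o)\big)\,\ell_0 .
$$

For fixed $s$, evaluate this at the densities of $\sigma(\cdot|s)$ and $q$, and integrate over $o$. By linearity,

$$
\mathbb D_f\big(\sigma(\cdot|s)\|q\big)\ \ge\ \ell_1\big(\mathbb E_{\sigma(\cdot|s)}h,\ \mathbb E_qh\big)+\ell_0\big(1-\mathbb E_{\sigma(\cdot|s)}h,\ 1-\mathbb E_qh\big).
$$

Now average over $s\sim\mu$. Fubini's theorem gives $\mathbb E_\mu\mathbb E_qh=b$, so

$$
\mathbb E_{s\sim\mu}\,\mathbb D_f\big(\sigma(\cdot|s)\|q\big)\ \ge\ \ell_1(p,b)+\ell_0(1-p,1-b). \tag{4}
$$

The left side does not involve $\ell_1,\ell_0$, and the right side does not involve $q$. Taking the infimum on the left and the supremum on the right, and using (1), gives $c\ge\mathbb I_f(\mu,\sigma)\ge\mathbb D_{f,\mathcal B}(p\|b)$. ∎

**Theorem 1** (Single-step performance bound [1, Theorem 1]). *Let $R^\perp_{0\to1}:=\sup_a\mathbb E_{s\sim p_0}[r_0(s,a)]$. Then*

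$$
R^\star_{0\to1}\le\mathbb D_f^{-1}\big(R^\perp_{0\to1}\,\big|\,\mathbb I_f(p_0,\sigma_0)\big).
$$

*Proof.* For each policy, apply Proposition 1 with $g(s,o)=r_0(s,\pi_0(o))$ and $b=R^\perp_{0\to1}$. ∎

The right side is the *task-relevant information potential* of [1].

## V. Performance Bound for Multi-Step Problems

Let $\mu_t(a_{0:t-1})$ be the distribution of $s_t$ when the fixed actions $a_{0:t-1}$ are applied starting from $p_0$. In particular, $\mu_0=p_0$. The bound of [1] is defined by the following recursion.

> **Algorithm 1** (Multi-step performance bound [1]).
>
> 1. Set $\bar R_{T\to T}(a_{0:T-1}):=0$ for all $a_{0:T-1}$.
> 2. For $t=T-1,\dots,0$ and each $a_{0:t-1}$, write $\mu_t=\mu_t(a_{0:t-1})$ and set
> $$\bar R^{\perp\star}_{t\to T}:=\sup_{a_t}\Big\{\mathbb E_{s\sim\mu_t}[r_t(s,a_t)]+\bar R_{t+1\to T}(a_{0:t})\Big\},$$
> $$\bar R_{t\to T}(a_{0:t-1}):=(T-t)\,\mathbb D_f^{-1}\bigg(\frac{\bar R^{\perp\star}_{t\to T}}{T-t}\ \bigg|\ \mathbb I_f(\mu_t,\sigma_t)\bigg).$$
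> 3. Return $\bar R_{0\to T}$.

The recursion is well defined, because $\bar R_{t+1\to T}\in[0,T-t-1]$ implies $\bar R^{\perp\star}_{t\to T}\in[0,T-t]$.

**Theorem 2** (Multi-step performance bound [1, Theorem 2]). *The output of Algorithm 1 satisfies $R^\star_{0\to T}\le\bar R_{0\to T}$.*

*Proof.* We use induction on $T$, for all problems at once. For $T=0$, both sides are zero.

Let $T\ge1$ and fix a policy $\pi$. Let $G(s,o)\in[0,T]$ be its expected total reward when the process is started from $s_0=s$ and $o_0=o$. This is an iterated integral against the later dynamics and sensor kernels, so it is measurable and defined for every pair $(s,o)$.

Freeze $o_0=o$, put $a=\pi_0(o)$, and draw $s_0\sim p_0$. From time $1$ onward, the robot faces the remaining problem of horizon $T-1$ with initial distribution $\mu_1(a)$, and it uses the policy $(\pi_t(o,\cdot))_{t\ge1}$. On that problem, Algorithm 1 repeats the computations for action sequences beginning with $a$, and so returns $\bar R_{1\to T}(a)$. The induction hypothesis gives

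$$
\mathbb E_{s\sim p_0}[G(s,o)]\ \le\ \mathbb E_{s\sim p_0}[r_0(s,a)]+\bar R_{1\to T}(a)\ \le\ \bar R^{\perp\star}_{0\to T}. \tag{5}
$$

This holds for every $o$, so Proposition 1 applies with $g=G/T$ and $b=\bar R^{\perp\star}_{0\to T}/T$:

$$
\mathbb E_{s\sim p_0}\mathbb E_{o\sim\sigma_0(\cdot|s)}[G(s,o)]\ \le\ T\,\mathbb D_f^{-1}\bigg(\frac{\bar R^{\perp\star}_{0\to T}}{T}\ \bigg|\ \mathbb I_f(p_0,\sigma_0)\bigg)=\bar R_{0\to T}.
$$

The left side is the expected total reward of $\pi$, and $\pi$ was arbitrary. ∎

**Remark 1** (Numerical implementation). In practice, Algorithm 1 is run with upper estimates, which [1] justifies by monotonicity of the $f$-inverse. Proposition 1 only requires $b$ and $c$ to be upper bounds. The proof above is therefore unchanged if each informativity is replaced by a larger number, and each $\bar R^{\perp\star}_{t\to T}$ by a larger number not exceeding $T-t$.

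## VI. Example

We illustrate the padding on the robot from Section I. The path is clear or blocked with equal probability, and the sensor is correct with probability $3/4$. Driving forward earns $1$ if the path is clear and $0$ otherwise. The detour always earns $2/3$, so $b=2/3$. For the policy that trusts its sensor, the payoffs are as follows.

| State | $g$, report "clear" | $g$, report "blocked" | $h$, report "clear" | $h$, report "blocked" |
|---|---|---|---|---|
| Clear | $1$ | $2/3$ | $1$ | $2/3$ |
| Blocked | $0$ | $2/3$ | $1/3$ | $2/3$ |
| Average | $1/2$ | $2/3$ | $2/3$ | $2/3$ |

Under $g$, the blind copy earns between $1/2$ and $2/3$, depending on $q$. Under $h$, it always earns $2/3$. Padding raises the real robot's reward from $17/24$ to $p=3/4$. For $f(u)=|u-1|/2$, the informativity is $1/4$ and $\mathbb D_{f,\mathcal B}(p\|b)=1/12$, so $p$ is indeed feasible in (2).

## VII. Discussion and Conclusions

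We have proved the bound of [1] by exhibiting a feasible point of (2) that dominates the policy's normalized reward. The table records what replaces each part of the original argument.

| Step in [1] | Replacement |
|---|---|
| Joint convexity, Jensen's inequality, and the data processing inequality of [5] | One pointwise inequality, integrated to give (4) |
| Monotonicity of the $f$-inverse, via directional derivatives | The padding formula (3) |
| Moving $\inf_q$ inside the $f$-inverse | Not needed, since $p$ and $b$ do not depend on $q$ |
| Exchanging suprema over policies with expectations, separately for one step and for many | Inequality (5), for one policy and one observation |

The original argument could also be shortened by quoting the Bernoulli reduction of [5, 6] together with a monotonicity lemma such as [4, Lemma 3.1]. That route still rests on the data processing theorem and on a separate analysis of the Bernoulli divergence. Here the required case of data processing is proved directly in (4), and the separate analysis disappears.

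**Challenges and future work.** The proof exposes two sources of slack in the bound. Padding credits every observation with the same blind reward $b$, and freezing an observation discards what it reveals about the state before the next step is bounded. It would be useful to recover part of either loss while still computing only with open-loop distributions.

## Appendix A: Proof of Equation (1)

For $x,y>0$, multiplying $\alpha(x/y)+\beta\le f(x/y)$ by $y$ gives $\ell(x,y)\le\phi(x,y)$. A supporting line of $f$ at $x/y$ gives equality. At the origin, both sides of (1) vanish.

On the two axes, we must show that $\sup_{\mathcal L}\alpha=\lim_{u\to\infty}f(u)/u$ and $\sup_{\mathcal L}\beta=f(0)$. Taking limits in $\alpha u+\beta\le f(u)$ gives "$\le$" in both cases. Conversely, a supporting line at $u$ satisfies $\alpha u+\beta=f(u)$ and $\alpha+\beta\le f(1)=0$. Hence $\alpha\ge f(u)/(u-1)$ if $u>1$, and $\beta\ge f(u)/(1-u)$ if $u<1$. Letting $u\to\infty$ and $u\downarrow0$, respectively, gives "$\ge$". ∎
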